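# The Memory Needed to Learn Transmission over an Unknown Gilbert-Elliott Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu and Krishnamachari gave a deterministic policy that learns when to send aggressively over a positively correlated Gilbert-Elliott channel, assuming a known bound $B$ on the correlation. We determine what this bound is worth when the transmitter is a deterministic, time-invariant machine with $S$ states, timers included. Let $H=1/(1-B)$. For fixed rewards, and up to factors polylogarithmic in $T$, the minimax regret over $T$ slots is**

$$\frac TS+\sqrt T+\min\left\{\Big(\frac{T^2H}{S}\Big)^{1/3},\ \Big(\frac{T^3}{S}\Big)^{1/4}\right\}.$$

**The same holds for total discounted reward, with $T=1/(1-\beta)$. If the transmitter has free random bits, the third term disappears. Thus, up to the same factors, a deterministic transmitter needs $\sqrt T\min\{H,\sqrt T\}$ states to reach regret $\sqrt T$, and a randomized one needs $\sqrt T$.**

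## I. Introduction

A transmitter on a bursty link can use a low rate, which always works and reveals nothing, or a high rate, which works only when the link is good. Wu and Krishnamachari [1] showed that on a known, positively correlated Gilbert-Elliott channel the best policy is K-conservative: it backs off for a fixed time after each failure. Such a policy is a small deterministic automaton. Their learning policy UCB-P is also deterministic, but it stores statistics for every back-off time and needs a bound $B$ on the correlation $\alpha$. They leave the removal of this bound, and faster learning, to future work.

In this paper we ask how far both improvements can go if the learner is itself an automaton with $S$ states. We measure the reward lost against the exact optimum, in the worst case over channels. This is a stricter criterion than that of [1], which counts the slots spent on policies outside a fixed tolerance. Put $H=1/(1-B)$, with $H=\infty$ when no bound is given. We prove that for fixed rewards the minimax regret of deterministic machines is

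$$\Phi(S,T,H)=\frac TS+\sqrt T+\min\left\{\Big(\frac{T^2H}{S}\Big)^{1/3},\ \Big(\frac{T^3}{S}\Big)^{1/4}\right\}\tag{1}$$

up to factors polylogarithmic in $T$. Ignoring such factors, a loss of $\epsilon$ per slot is therefore attainable exactly when

$$S\gtrsim \epsilon^{-1},\qquad T\gtrsim\epsilon^{-2},\qquad ST\gtrsim\epsilon^{-3}\min\{H,\epsilon^{-1}\}.$$

For example, $\sqrt T$ states give regret $T^{1/2}$ when $B<1$ is fixed, but only $T^{5/8}$ when there is no bound. Recovering $T^{1/2}$ without the bound squares the number of states.

The third term of (1) comes from long outages. The feedback during an outage is constant, so a deterministic machine falls into a loop and cannot tell how long the outage lasts. We show that the states used for timing multiply the states used for accumulating evidence. A randomized machine can time an outage by tossing coins, and we prove that it avoids this term.

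We now review the closest earlier work. Laourine and Tong [2] solved a three-action version of the known-channel problem. Without a memory constraint, Filippi, Cappé and Garivier [3] obtained regret $O(T^{2/3}\log^{1/3}T)$ in an equivalent single-channel model, for transition probabilities bounded away from 0 and 1. Ortner *et al.* [4] obtained $\tilde O(\sqrt T)$ for restless bandits, with constants that depend on the chains.

Learning with time-invariant finite memory goes back to Hellman and Cover [5], [6]. For independent samples, they showed that randomization can save arbitrarily many states in hypothesis testing [7]; see also [8]. For estimating the bias of a coin in the long run, it saves only a constant factor [9], [10]. The survey [11] notes that the full trade-off between samples and states is much less understood than its two endpoints. Memory limits for POMDP controllers are studied in [12].

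The first two terms of (1) are the ones familiar from independent samples. Our contribution is the third term and a machine that matches all three. The construction borrows von Neumann's extractor [13], used for finite-state estimation in [9], and the idea of simulating an analytic function of a coin's bias [14]. Its search resembles bisection for convex bandits [15].

Section II gives the model, and Section III expresses regret through back-off times. Section IV proves the lower bounds. Section V constructs the machine, Section VI combines the bounds, and Section VII concludes.

## II. Model

The channel state $X_t$ is good (1) or bad (0). It is a Markov chain with $\Pr[X_{t+1}=1\mid X_t=i]=\lambda_i$, where $0<\lambda_0\le\lambda_1<1$. We write

$$p=\lambda_0,\quad \lambda=\lambda_1,\quad q=1-\lambda,\quad \alpha=\lambda-p,\quad \pi=\frac{p}{p+q},$$

so that $p\le\pi\le\lambda$. There are two actions:

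- Sending conservatively earns $R_1$ and gives no feedback.
- Sending aggressively reveals $X_t$. It earns $R_2>R_1$ if $X_t=1$ (a *success*) and $-R_0<R_1$ otherwise (a *failure*).

After an affine change, these three rewards are $0$, $1$ and $-\tau$, with $\tau=(R_1+R_0)/(R_2-R_1)$. Let $\lambda_c=\tau/(1+\tau)$. The letters $c,C$ denote positive constants that depend only on $\tau$ and may change from line to line.

Slot 0 is a failure, which is state 0 of [1]. The regret $\mathrm{Reg}_T$ is the largest expected reward in slots $1,\dots,T$ of a policy that knows $(\lambda_0,\lambda_1)$, minus the learner's expected reward. The discounted regret is defined in the same way, with weight $\beta^{t-1}$ on slot $t\ge1$.

An *$S$-state machine* has a state $m_t\in\{1,\dots,S\}$, with $m_1$ fixed. Its action in slot $t$ is a function of $m_t$. If the machine is *deterministic*, $m_{t+1}$ is a fixed function of $m_t$ and the feedback. If it is *randomized*, $m_{t+1}$ is drawn from a fixed distribution given these. There is no external clock. As in [5]–[11], the transition table is not counted as memory.

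For $H\in[1,\infty]$, let $\mathcal R_{\rm det}(S,T,H)$ be the infimum over deterministic $S$-state machines of the supremum of $\mathrm{Reg}_T$ over channels with $\alpha\le1-1/H$. Define $\mathcal R_{\rm rand}$ likewise. The machine may depend on $S,T,H$ and $\tau$.

## III. Regret and K-Conservative Policies

In this section we write the regret of any policy as a sum of nonnegative prices. Let $b_0=0$, and let $b_j=\pi(1-\alpha^j)$ be the belief $j$ slots after a failure. Define

$$e_k=\frac{\tau+\sum_{j<k}b_j}{k+\tau},\qquad e^*=\inf_{k\ge1}e_k .$$

Summing the geometric series gives

$$(k+\tau)(e_k-\pi)=(1-\pi)(\tau-b_k/q).\tag{2}$$

Hence $e_k\to\pi$, and $e^*\le\min\{\pi,e_1\}=\min\{\pi,\lambda_c\}$.

Cut the slots $0,\dots,T$ into *segments*, each consisting of an aggressive slot and the conservative slots that follow it. A segment of length $k$ has price $\rho_k$ if it starts with a failure and $\sigma_k$ if it starts with a success, where

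$$\rho_k=(k+\tau)(e_k-e^*),\qquad \sigma_k=\sum_{j=1}^{k-1}\big(\pi+(1-\pi)\alpha^j-e^*\big).$$

Both are nonnegative, and $\sigma_1=0$. Let $D_T$ be the expected total price.

*Theorem 3.1:* For every policy and channel,

$$D_T-\tau\le \mathrm{Reg}_T\le(1+\tau)D_T,\tag{3}$$

and $D_T\le D_{T'}+\tau$ whenever $T\le T'$. The discounted regret satisfies (3) with $D_T$ replaced by $\sum_{t\ge1}(1-\beta)\beta^{t-1}D_t$.

*Proof:* Charge slot $t$ the amount $X_t-e^*-(1-e^*)r_t$, where $r_t$ is its reward. Conservative slots give no feedback. So, given the past and the policy's private randomness, the length of a segment is determined once its first slot has been observed. The conditional expected charge of the segment is then its price. Thus $D_T$ equals a policy-independent quantity minus $(1-e^*)$ times the expected reward. Also $1/(1+\tau)\le1-e^*\le1$.

The sequence $\rho_k$, extended by $\rho_0=\tau(1-e^*)$, has nondecreasing increments $b_k-e^*$. Therefore $\rho_j\le\max\{\tau,\rho_k\}$ for $j\le k$. Since $\sigma_k$ is nondecreasing, $D_T\le D_{T'}+\tau$ follows.

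If $e^*=e_k$ for some $k$, the $(k-1)$-conservative policy pays only for its last segment. Otherwise $e^*=\pi$, the sequence $\rho_k$ is nonincreasing, and always sending conservatively pays at most $\rho_0$. In either case one policy has $D_T\le\tau$ for all $T$, while every policy has $D_T\ge0$. This proves (3). Averaging over the horizon proves the discounted version. ■

Let $x_k=1/(k+\tau)$ and

$$G_k=(k+\tau)b_k-\sum_{j<k}b_j=p\sum_{j=1}^k(j+\tau)\alpha^{j-1}.$$

The sequence $G_k$ is nonnegative and nondecreasing, and

$$e_{k+1}-e_k=(G_k-\tau)(x_k-x_{k+1}).\tag{4}$$

For an integer interval $I=[i,j]$, put $w(I)=x_i-x_j$ and $e_I=\min_{k\in I}e_k$.

*Lemma 3.2:* Let $i\le k<j$. The minimum $e_I$ is attained in $[i,k]$ if $G_k\ge\tau$, and in $[k+1,j]$ otherwise. In both cases

$$\max\{e_k,e_{k+1}\}\le e_I+w(I)\,|G_k-\tau|.\tag{5}$$

Moreover, $e_i\le e_I+\tau w(I)$ and $e_{[1,K]}\le e^*+\tau/K$.

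*Proof:* Sum (4), using the monotonicity of $G$ for the first two claims and $G\ge0$ for the last two. ■

## IV. Lower Bounds

We first bound how quickly the behavior of a machine can change with the channel. We then show that small regret forces it to change quickly.

### A. Sensitivity of a Finite Chain

Consider a finite Markov chain with a fixed start, which is absorbed almost surely from every state. Suppose that its transition probabilities $P_u(v,v')$ are smooth in a parameter $u$, with support independent of $u$. Define the *scores* $\ell(v,v')=\partial_u\ln P_u(v,v')$ and the *information* $\mathcal I(v)=\sum_{v'}P_u(v,v')\ell(v,v')^2$. Let $N(v)$ be the expected number of visits to $v$. Let $\phi(u)$ be the probability of absorption in a given set.

*Lemma 4.1:* For every set $\mathcal M$ of transient states,

$$|\phi'(u)|\le\sum_{v\in\mathcal M}\max_{v'}|\ell(v,v')|+\Big(\sum_{v\notin\mathcal M}N(v)\mathcal I(v)\Big)^{1/2},$$

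where the second sum is over transient states.

*Proof:* Let $\phi_v$ be the absorption probability from $v$. Differentiating the linear equations for these probabilities gives

$$\phi'=\sum_vN(v)\sum_{v'}P_u(v,v')\,\ell(v,v')\,\phi_{v'}.$$

Scores have conditional mean zero, so for $v\in\mathcal M$ we may replace $\phi_{v'}$ by $\phi_{v'}-\phi_v$. In absolute value, this is at most the probability of never visiting $v$ from $v'$. Furthermore,

$$N(v)\sum_{v'}P_u(v,v')\Pr\nolimits_{v'}[\text{never visit }v]\le1,$$

since the left side is the probability that $v$ has a last visit. This gives the first term.

The other terms sum to $E[Z\cdot\mathbf 1\{\text{absorbed in the set}\}]$, where $Z$ is the total score of the transitions made from outside $\mathcal M$. By orthogonality of martingale increments, $EZ^2=\sum_{v\notin\mathcal M}N(v)\mathcal I(v)$. Cauchy–Schwarz finishes the proof. ■

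For the rest of this section, $T$ is at least a large constant $T_0(\tau)$. Let $h=4/T$, and let $\tilde T$ be an independent time with $\Pr[\tilde T=t]=h(1-h)^{t-1}$. For every set $\mathcal A$ of machine states,

$$\Pr[m_{\tilde T}\in\mathcal A]\le0.02+\frac4T\,E\,\#\{t\le T:m_t\in\mathcal A\}.\tag{6}$$

The two extreme choices of $\mathcal M$ give bounds of the classical kind.

*Theorem 4.2:* $\mathcal R_{\rm rand}(S,T,1)\ge c\,(T/S+\sqrt T)$.

*Proof:* Take memoryless channels $\lambda_0=\lambda_1=u$ with $u$ near $\lambda_c$. Then $m_t$, stopped at $\tilde T$, is a chain whose scores are at most $C$ in absolute value. Apply Lemma 4.1 with $\mathcal M$ equal to all transient states, and again with $\mathcal M$ empty. The probability of sending aggressively at time $\tilde T$ has derivative at most $C\min\{S,\sqrt T\}$ in absolute value.

For $\Delta=c/\min\{S,\sqrt T\}$, this probability differs by at most $1/2$ between $u=\lambda_c-\Delta$ and $u=\lambda_c+\Delta$. These channels have opposite optimal actions, and each wrong action costs $(1+\tau)\Delta$. By (6), one of them has at least $cT$ wrong actions in expectation. ■

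### B. Deterministic Machines during an Outage

For deterministic machines, an intermediate choice of $\mathcal M$ can be much stronger than either extreme.

*Lemma 4.3:* Fix $q$, a deterministic $S$-state machine, and a set $\mathcal A$ of its states. If $L\ge1$ is an integer, $p\le1/2$ and $pL\le1$, then

$$\Big|\,p\,\frac{\partial}{\partial p}\Pr[m_{\tilde T}\in\mathcal A]\,\Big|\le C\Big(\frac SL+p\sqrt{LT}+1\Big).$$

*Proof:* The state $m_{t+1}$ is a function of $(m_t,X_t)$. Let $f$ be this function for $X_t=0$.

Choose a maximal family of disjoint paths $m,f(m),\dots,f^{L-1}(m)$, each with $L$ distinct points, and *mark* the last point of each path. At most $S/L$ states are marked. If $f(m),\dots,f^L(m)$ are distinct, they meet a chosen path by maximality. So every state $m$ is of one of two types:

- (a) $f^j(m)$ is marked for some $1\le j\le2L$.
- (b) The orbit of $m$ has at most $L$ points, and no $f^j(m)$ with $j\ge1$ is marked.

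The pairs $(m_t,X_{t-1})$ form a chain that stops with probability $h$ before each step. We compress it as follows. From $(m,1)$, take one ordinary step, whose law does not depend on $p$. From $(m,0)$, run until the chain stops, reads a 1, or enters a marked state by reading a 0. Treat this whole run as one transition.

We bound the scores of these transitions for $u=\ln p$. Put $\gamma=(1-h)(1-p)$ and $s=1-\gamma\ge\max\{h,p\}$. We may split outcomes into finer ones, because merging outcomes averages their scores and so increases neither the largest absolute score nor the information.

For type (a), take $j$ minimal. Reaching the mark has probability $\gamma^j$, and stopping after $z<j$ zeros has probability $\gamma^zh$. These outcomes have scores $O(pL)$. Reading a 1 after $z<j$ zeros has probability $\gamma^z(1-h)p$. These outcomes have scores $O(1)$ and total probability at most $2pL$.

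For type (b), the orbit is a tail followed by a loop of length $l\le L$. Outcomes on the tail are as above. At the loop point first reached after $z$ zeros, the probabilities of stopping and of reading a 1 are

$$\frac hs\cdot\frac{\gamma^z}{\sum_{i<l}\gamma^i}\qquad\text{and}\qquad\frac{(1-h)p}{s}\cdot\frac{\gamma^z}{\sum_{i<l}\gamma^i}.$$

The common factor has logarithmic derivative $O(pL)$, and $\partial_u\ln s=1-h/s$. So the stopping outcomes have scores $O(1)$ and total probability at most $h/s$. The others have scores $h/s+O(pL)$.

For both types, all scores are $O(1)$ and the information is $O(pL+h/s)$. An unmarked pair $(m,0)$ is visited by the compressed chain only at the start of an outage. The expected number of outages before stopping is at most $1+p/h$. Apply Lemma 4.1 with $\mathcal M=\{(m,0):m\text{ marked}\}$. Its first term is $O(S/L)$, and the sum under the square root is at most

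$$C(1+p/h)(pL+h/s)\le C(1+p^2LT).\qquad\blacksquare$$

### C. The Cost of Slow Mixing

*Theorem 4.4:* $\mathcal R_{\rm det}(S,T,H)\ge c\,\Phi(S,T,H)/\ln T$.

*Proof:* Put

$$q=\frac1{\min\{H,(ST)^{1/4}\}},\qquad \chi=(q^4ST)^{-1/3}\le1,\qquad \Psi=\chi qT.$$

Then $\Psi$ is the third term of (1). By Theorem 4.2, we may assume $\Psi\ge C_*(T/S+\sqrt T)$ for a constant $C_*$ as large as we like. Since $\Psi^3=T^2/(qS)$, this gives

$$q\le C_*^{-3},\qquad S\chi\ge1,\qquad q^2S\chi=T/\Psi^2\le C_*^{-2},\qquad \chi\ge T^{-1/2}.\tag{7}$$

Let $\Delta=c_*\chi$ for a small constant $c_*\le1/2$. Consider two channels with this $q$ and with

$$\pi_\pm=\tau q(1\pm\Delta),\qquad p_\pm=\frac{q\pi_\pm}{1-\pi_\pm}.$$

For large $C_*$ we have $q,\pi_\pm\le0.01$, and both channels satisfy $0\le\alpha\le1-1/H$.

*The machine cannot separate the two channels.* Take $L=\lfloor S\chi\rfloor$. For $p\in[p_-,p_+]$ we have $p\le Cq^2$, so $pL\le1$ by (7). Also $S/L\le2/\chi$ and $p^2LT\le Cq^4S\chi T=C/\chi^2$. Since $\ln(p_+/p_-)\le C\Delta$, Lemma 4.3 gives, for small $c_*$ and every $\mathcal A$,

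$$\big|\Pr\nolimits_+[m_{\tilde T}\in\mathcal A]-\Pr\nolimits_-[m_{\tilde T}\in\mathcal A]\big|\le C\Delta/\chi\le1/2.\tag{8}$$

*Small regret would separate them.* Let $R$ be the larger of the two regrets, so that $D_T\le R+\tau$ on both channels. Put $J_0=\lceil q^{-1}\ln(4/\Delta)\rceil$ and $J=\lceil2(J_0+\tau)\rceil$. Call a state *active* if the machine started there sends aggressively within its first $J$ slots. This is a property of the state alone, because conservative slots give no feedback. Call slot $t$ active if $m_t$ is.

On the minus channel, (2) gives $e^*=\pi$ and $\rho_k\ge(1-\pi)\tau\Delta$ for all $k$. Also $\sigma_k\ge\lambda-\pi\ge1/2$ for $k\ge2$. So every segment has price at least $c\Delta$, except for successes of length one, whose expected number is at most $\pi T$. A segment contains at most $J$ active slots. Hence

$$E_-\#\{\text{active slots}\}\le CJ(R+1)/\Delta+0.01\,T.\tag{9}$$

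On the plus channel, $\alpha^{J_0}\le\Delta/4$, so $b_{J_0}/q\ge\tau(1+\Delta/2)$. By (2), the quantity $g=\pi-e^*$ is at least $(1-\pi)\tau\Delta/J$. Using (2) again,

$$\rho_k\ge kg-(1-\pi)\tau\Delta\ge g(k-J).$$

Also $\sigma_k\ge g(k-1)$. A segment of length $k$ has $(k-J)_+$ inactive slots, except that the last segment may have $J$ more. Hence

$$E_+\#\{\text{inactive slots}\}\le D_T/g+J\le CJ(R+1)/\Delta.\tag{10}$$

Let $\mathcal A$ be the set of active states. By (6), (9) and (10), the left side of (8) is at least $0.92-CJ(R+1)/(\Delta T)$. Therefore

$$R+1\ge \frac{c\,\Delta T}{J}\ge\frac{c\,\Psi}{\ln(4/\Delta)}\ge\frac{c\,\Psi}{\ln T}.$$

Since $\Psi\ge\sqrt T$ and $T\ge T_0$, the additive 1 can be absorbed. ■

## V. Online Learning with Few States

We search for the best back-off time by testing the sign of $G_k-\tau$. There are two difficulties. The machine cannot afford to store accurate estimates of the channel, so each test must run on a single counter. It must also obtain its random bits from the channel, at a price that it does not know.

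Fix a power of two $K\ge2$, which plays the role of $K_{max}$ in [1], and an integer $1\le r\le K$. Let $\Lambda=\lceil C_0\ln K\rceil$, where the large constant $C_0$ is chosen last. In this section $\tilde O$ hides a constant depending on $\tau$ and a fixed power of $\ln K$.

### A. Cycles and Random Bits

A *$k$-cycle* starts just after a failure, sends conservatively $k-1$ times, and then sends aggressively until the next failure. Given the past, its number $Y$ of successes satisfies $\Pr[Y\ge j]=b_k\lambda^{j-1}$ for $j\ge1$. The cycle is a *hit* if $Y\ge1$.

Our machine only runs cycles with $k\le K$. Summing over the cycles that follow failures in slots $0,\dots,T$, we have

$$D_T\le\tau+E\sum\rho_k,\qquad \sum k\le T+K,\qquad \rho_k\le\tau+kb_k.\tag{11}$$

Cycles provide three subroutines.

- *A fair bit.* Run pairs of $k$-cycles until the two values of $Y$ have different parities, and output the first parity [13]. Since $\Pr[Y\text{ odd}]=b_k/(1+\lambda)\in[b_k/2,1/2]$, this takes at most $4/b_k$ cycles, and at most 4 hits, in expectation.
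- *A coin of prescribed bias.* Compare $\Lambda$ fair bits, one at a time, with the binary expansion of the bias. The error is at most $2^{-\Lambda}$.
- *A coin of bias $\lambda^n$, for $n\le k$.* Run $k$-cycles until a hit, and report whether $Y>n$. This takes $1/b_k$ cycles in expectation.

Each subroutine needs $\tilde O(k)$ states.

### B. A Threshold for the Hit Probability

The next lemma turns the sign of $G_k-\tau$ into a comparison of $b_k$ with an analytic function of $\lambda$ alone. Its constants do not depend on $k$.

*Lemma 5.1:* Fix $k$, and for $\omega\in[\lambda_c,1]$ let $\nu=\nu(\omega)=\min\{k,1/(1-\omega)\}$. There is a function $\theta_k$, holomorphic on the union of the discs $|z-\omega|<c/\nu(\omega)$ and real for real $z$, such that on each disc

$$\operatorname{Re}\theta_k\ge c/\nu,\qquad|\theta_k|\le\min\{C/\nu,\,1-c\}.$$

If $\lambda$ lies in this union and $\theta=\theta_k(\lambda)$, then $G_k-\tau$ has the sign of $b_k-\theta$, and

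$$|G_k-\tau|\le\tau\,|b_k-\theta|/\theta.\tag{12}$$

Finally, every channel with $\lambda<\lambda_c$ has $G_k<\tau$.

*Proof:* Define

$$A(z)=\sum_{i<k}z^i,\qquad Q(z)=\sum_{i<k}(i+1+\tau)z^i,\qquad\mu=\frac QA,\qquad\psi(z)=z+\frac{\tau}{Q(z)}.$$

Since $b_k=pA(\alpha)$ and $p=\lambda-\alpha$,

$$G_k=b_k\,\mu(\alpha),\qquad G_k-\tau=Q(\alpha)\big(\lambda-\psi(\alpha)\big).\tag{13}$$

For $i\le k-2$, the coefficient of $z^i$ in $\tau Q'$ is $\tau(i+1)(i+2+\tau)$. In $Q^2$ it is at least $(i+1)(1+\tau)(i+1+\tau)$. Their ratio is at most $1-(1+\tau)^{-2}$, so $\psi'\ge(1+\tau)^{-2}$ on $[0,1]$. As $\psi(0)=\lambda_c$, the last claim follows from (13).

*Construction of $\theta_k$.* Let $a\in[0,\omega]$ solve $\psi(a)=\omega$. Then

$$1-\omega\le1-a\le(1+\tau)^2\big(\psi(1)-\omega\big)\le C(1-\omega+k^{-2}).$$

So $n_0=\min\{k,1/(1-a)\}$ is within constant factors of $\nu$.

Since $a^i\ge1/2$ for $i\le n_0/2$, we have $A(a)\ge cn_0$ and $Q(a)\ge cn_0^2$. On the disc $|z-a|\le1/(2n_0)$, either $|z|\le1-1/(2n_0)$, or $n_0=k$ and $|z|\le1+1/(2k)$. In both cases $|A(z)|\le Cn_0$ and $|Q(z)|\le Cn_0^2$. By Cauchy's estimates, $A(z)/A(a)$ and $Q(z)/Q(a)$ are as close to 1 as we wish on $|z-a|\le c/n_0$, for small enough $c$.

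The map $\zeta\mapsto n_0\big(\psi(a+\zeta/n_0)-\omega\big)$ is therefore bounded by $C$ on $|\zeta|\le c$. It vanishes at 0 and has derivative at least $(1+\tau)^{-2}$ there. By Cauchy's estimates and Rouché's theorem, it has a holomorphic inverse on a disc of constant radius, which is real and increasing on the real axis.

The resulting local inverses of $\psi$ agree on $[\lambda_c,1]$, and hence on overlaps. Put $\theta_k=\tau/(\mu\circ\psi^{-1})$. At $\omega$ this equals $\tau A(a)/Q(a)$, which is of order $1/\nu$ and at most $\lambda_c$. The stated bounds follow.

*Comparison.* Now let $a=\psi^{-1}(\lambda)$, so that $\theta\mu(a)=\tau$. The function $\mu$ is nondecreasing on $[0,1]$, being the mean of $i+1+\tau$ under weights proportional to $z^i$. If $a<0$, then $a\ge-1/2$ and $\sum_{i<k}ia^i\le0$, so $0<\mu(a)\le1+\tau\le\mu(\alpha)$. Thus (13) gives

$$0<G_k-\tau\le(b_k-\theta)\mu(a)\quad\text{if }\alpha<a,$$

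$$0<\tau-G_k\le(\theta-b_k)\mu(a)\quad\text{if }\alpha>a.$$

If $\alpha=a$, both differences vanish. ■

### C. The Algorithm

The machine first finds a rough estimate $\omega\in[\lambda_c,1]$ of $\lambda$. We will show that, with high probability,

$$|\lambda-\omega|\le C\kappa\,(1-\omega+1/K),\tag{14}$$

where $\kappa$ is a small constant of our choice.

For a test at $k$, put $n=\lfloor\nu(\omega)\rfloor$, $d=\min\{r,n\}$, $b=b_k$ and $\theta=\theta_k(\lambda)$. A *window* runs up to $d$ $k$-cycles and stops at the first hit. It contains a hit with probability $u=1-(1-b)^d$. The test compares $u$ with $v=1-(1-\theta)^d$.

To simulate $v$, let $y_0=\omega^n\ge\lambda_c^{1/(1-\lambda_c)}$ and

$$F(y)=1-\big(1-\theta_k(y^{1/n})\big)^d .$$

By Lemma 5.1 there is a constant $\varrho>0$, independent of $\kappa$, such that $F$ is holomorphic with $|F|\le Cd/n$ on $|y-y_0|\le2\varrho$. Hence

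$$F(y)=\sum_{i\ge0}a_i\Big(\frac{y-y_0}{\varrho}\Big)^i,\qquad|a_i|\le C2^{-i}d/n.$$

The real numbers $a_i$ depend only on $k,\omega,r$ and $\tau$. For small $\kappa$, (14) gives $|\lambda^n-y_0|\le\varrho/2$ and $F(\lambda^n)=v$.

A *random sign* is made from the frequency $\hat y$ of heads in $\Lambda$ coins of bias $\lambda^n$. Clip $(\hat y-y_0)/\varrho$ to $[-1,1]$, and round it randomly to $\pm1$, preserving the mean. By Hoeffding's inequality, the sign has mean $(\lambda^n-y_0)/\varrho+O(e^{-c\Lambda})$.

Fix a constant $M\ge1+\sum_i|a_i|$. A *step* $\xi\in\{-1,0,1\}$ is drawn as follows, using $k$-cycles for all coins.

- With probability $1/M$, run a window. Set $\xi=1$ if it contains a hit, and $\xi=0$ if not.
- With probability $|a_i|/M$, for each $0\le i\le\Lambda$, let $\xi$ be $-\operatorname{sgn}(a_i)$ times the product of $i$ independent random signs.
- Otherwise set $\xi=0$.

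Successive steps are independent and identically distributed, and each uses $\tilde O(1/b)$ cycles in expectation. Under (14),

$$E\xi=\frac{u-v}{M}+O(e^{-c\Lambda}),\qquad E\xi^2\le C\Big(u+\frac dn\Big).\tag{15}$$

Steps are expensive when $b$ is very small. The machine therefore screens for this case first, using $K$-cycles as its source of random bits.

**Algorithm 1** Deterministic policy: BISECT$(K,r)$

1. *Locate.* For $n'=1,2,4,\dots,K$, toss $\Lambda$ coins of bias $\lambda^{n'}$ using $K$-cycles. Stop when the frequency $\hat y$ is at most $1/2$ or $n'=K$, and set $\hat\omega=\hat y^{1/n'}$. If $\hat\omega<\lambda_c-20\kappa$, run $K$-cycles forever. Otherwise set $\omega=\max\{\hat\omega,\lambda_c\}$ and $I=[1,K]$.
2. **While** $I=[i,j]$ has $w=w(I)>1/K$, perform a test:
   - *Choose $k$.* Use $k=1,2,4,\dots,K/2$ in successive tests, until an answer is "high" or this list is exhausted. Afterwards, choose $k$ to halve $I$.
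   - *Screen.* Run windows until one contains a hit. After each window without a hit, toss a coin of bias $d/n$ using $K$-cycles. If $\Lambda$ heads occur before a window contains a hit, answer "low" and skip the walk.
   - *Walk.* Let $W=\lceil\Lambda Kw\rceil$. Add steps $\xi$ until their sum is $W$ (answer "high") or $-W$ (answer "low").
   - *Update.* Replace $I$ by $[i,k]$ after "high", and by $[k+1,j]$ after "low".
3. *Commit.* Run $i$-cycles forever, where $i$ is the left endpoint of $I$.

There are at most $2\log_2K$ tests. In each of them $k\le2i$, so $kw\le2$.

### D. Memory and Regret

*Theorem 5.2:* BISECT$(K,r)$ is a deterministic machine with $\tilde O(rK)$ states. On every channel of Section II and for every $T$,

$$D_T\le\tilde O\Big(\frac TK+K+\frac Kr\min\Big\{K,\frac1{1-\alpha}\Big\}\Big).$$

A randomized machine with $\tilde O(K)$ states achieves $D_T\le\tilde O(T/K+K)$.

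*Proof:* *Number of states.* Locating uses $\tilde O(K)$ states, and $\omega$ takes $\tilde O(1)$ values. A test on a given interval stores the position of the walk, the window counter, a slot counter with $O(k)$ values, and a bounded number of counters with $\tilde O(1)$ values. This is $\tilde O(rKwk)$ states. That also covers committing to either part of the interval.

The intervals tested while $k$ doubles contribute $\tilde O(rK)$ states, because $kw\le2$. Every other tested interval is a dyadic part of $(m/2,m]$ for a power of two $m\le K$. There are $m/(2l)$ such parts with $l$ points, and each has $w\le4l/m^2$ and $k\le m$. Together they contribute $\tilde O(rK)$ states. There are $\tilde O(1)$ pairs $(m,l)$.

*Accuracy of locating.* Except with probability $K^{-2}$, all frequencies are within $\kappa\le0.01$ of their means. If locating stops at $n'>1$, then $\lambda^{n'/2}\ge1/2-\kappa$, so both $\lambda^{n'}$ and $\hat y$ are at least $1/5$. Thus $|\lambda-\hat\omega|\le5\kappa/n'$, which also holds for $n'=1$. Either $n'=K$ or $1-\hat\omega\ge1/(2n')$. Hence

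$$|\lambda-\hat\omega|\le10\kappa(1-\hat\omega+1/K)\le20\kappa.$$

If the machine now commits to $K$-cycles, then $\lambda<\lambda_c$. Lemmas 5.1 and 3.2 give $e_K\le e^*+\tau/K$. Otherwise (14) holds, and we assume it from now on. In each test it gives

$$c/n\le\theta\le\min\{C/n,1-c\},\qquad q\le C/n.\tag{16}$$

*Accuracy of a test.* Let $\delta=1/(Kw)\in[1/K,1)$. Call the test *clear* if $|b-\theta|\ge\delta\theta$. If it is not clear, (12) gives $w|G_k-\tau|\le\tau/K$. By (5), either answer then raises $e_I$ by at most $\tau/K$, and $e_k\le e_I+\tau/K$. So we need no bound on the duration of an unclear walk.

Screening can give a wrong answer only if $b\ge\theta$. Then $u\ge cd/n$, so $\Lambda$ heads precede a hit with probability at most $(1-c)^\Lambda\le K^{-2}$.

By (16), the function $x\mapsto1-(1-x)^d$ has derivative at least $cd$ on $[0,\theta+c/d]$. In a clear test, therefore,

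$$|u-v|\ge c\min\{1,d|b-\theta|\}\ge c\,\delta d/n\ge c/K^2.$$

For large $C_0$, (15) shows that $E\xi$ has the sign of $b-\theta$ and that $|E\xi|\ge c|u-v|$. Since $v\le Cd/n$, it also gives $E\xi^2\le C|u-v|/\delta$. By the gambler's ruin formula, the walk ends on the wrong side with probability at most

$$\big(1-|E\xi|/E\xi^2\big)^W\le e^{-c\delta W}\le K^{-2}.$$

By Wald's identity, its expected number of steps is at most

$$\frac W{|E\xi|}\le CW\Big(1+\frac1{d|b-\theta|}\Big).\tag{17}$$

*Price proportional to time.* Except with probability $\tilde O(K^{-2})$, locating is accurate and no clear test is answered wrongly. By (11), the exceptional event contributes $\tilde O((T+K)/K^2)$ to $D_T$.

Outside this event, Lemma 3.2 gives $e_I\le e^*+\tilde O(1/K)$ throughout. The same bound holds for $e_k$ in unclear walks and after committing. These cycles cost $\tilde O((T+K)/K)$ in total. So does the part $(k+\tau)(e_I-e^*)$ of the price of the cycles in clear walks.

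The $K$-cycles used in locating and screening cost at most $\tau+Kb_K$ each. The terms $\tau$ sum to $O((T+K)/K)$. The terms $Kb_K$ sum, in expectation, to at most $K$ times the expected number of hits in these cycles. For locating this is $\tilde O(K)$.

*Remaining price of a screening.* Put

$$U=\min\Big\{\frac nd,\ 1+\frac1{db}\Big\}.$$

Screening runs at most $\min\{2\Lambda n/d,1/u\}=\tilde O(U)$ windows in expectation. Each window and its coin cost a further $\tilde O(K)$ in expectation, so the total is $\tilde O(KU)$. Since $u\le db$, the probability $P$ of proceeding to the walk satisfies

$$P\le\min\{1,\,2\Lambda nb\}.\tag{18}$$

*Remaining price of a clear walk.* By (5), (12) and (16), each cycle costs a further

$$(k+\tau)(e_k-e_I)\le Ckwn\,|b-\theta|.$$

Multiply this by $P$, by (17), and by the $\tilde O(1/b)$ cycles per step. Since $n\le k$ and $kw\le2$, we have $Wkwn=\tilde O(K)$. The product is therefore at most

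$$\tilde O(K)\,P\Big(\frac{|b-\theta|}b+\frac1{db}\Big)\le\tilde O(K)\,P\Big(1+\frac1{db}\Big)\le\tilde O(KU),$$

where we used $\theta\le C/d$ and then (18).

It remains to bound $U$. If $d=n$, then $U\le1$. Otherwise $U\le1+\min\{n,1/b\}/r$. We have $n\le K$, $n\le C/q$, $b\ge p$ and $p+q=1-\alpha$. Hence $\min\{n,1/b\}\le C\min\{K,1/(1-\alpha)\}$. Summing over the tests proves the deterministic bound.

*Randomized machines.* Take $r=1$ and make all prescribed random choices internally. Screening now uses $\tilde O(n)$ cycles in expectation and at most one hit, so it costs $\tilde O(K)$. A step needs random signs only with probability $O(1/n)$, so it uses $\tilde O(1+1/(nb))$ cycles in expectation. Bound (17) becomes $CW/|b-\theta|$. The remaining price of a clear walk is thus $\tilde O(K)\,P\,(1+1/(nb))$, which is $\tilde O(K)$ by (18). ■

## VI. The Minimax Regret

*Theorem 6.1:* Fix $\tau>0$. There is an absolute constant $a$ such that, for all $T\ge T_0(\tau)$, $S\ge1$ and $H\in[1,\infty]$,

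$$\frac{c\,\Phi(S,T,H)}{\ln T}\le\mathcal R_{\rm det}(S,T,H)\le C\,\Phi(S,T,H)\ln^aT,$$

$$c\Big(\frac TS+\sqrt T\Big)\le\mathcal R_{\rm rand}(S,T,H)\le C\Big(\frac TS+\sqrt T\Big)\ln^aT.$$

The same bounds hold for the minimax discounted regret, with $T=\lceil1/(1-\beta)\rceil$.

*Proof:* The lower bounds are Theorems 4.2 and 4.4.

For the upper bounds, let $S'$ be $S$ divided by a sufficiently large polylogarithmic factor in $T$. Then BISECT$(K,r)$ fits in $S$ states whenever $K\le\sqrt T$ and $rK\le S'$. If $S'<2$, always sending conservatively has regret at most $T$, which suffices. Otherwise let $K$ be the largest power of two not exceeding

$$\min\Big\{S',\ \sqrt T,\ \max\big\{(S'T/H)^{1/3},(S'T)^{1/4}\big\}\Big\},$$

and let $r=\min\{K,\lfloor S'/K\rfloor\}$.

Then $K^2\le T$ and $K^3\min\{K,H\}\le S'T$. So every term in the deterministic bound of Theorem 5.2 is $O(T/K)$, and $T/K\le2\Phi(S',T,H)$. For randomized machines, take $K$ of order $\min\{S',\sqrt T\}$. Now apply (3).

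For discounted regret we use Theorem 3.1. The bounds of Theorem 5.2 are affine in the horizon, so they survive averaging over a geometric horizon with mean at most $T$. In the other direction,

$$\sum_t(1-\beta)\beta^{t-1}D_t\ge\beta^{T-1}(D_T-\tau),$$

and $\beta^{T-1}\ge1/4$. The additive constants are absorbed for $T\ge T_0$. ■

## VII. Conclusion

We have determined, up to polylogarithmic factors, how the regret of learning a positively correlated Gilbert-Elliott channel depends on time, memory and the bound on the correlation. The bound assumed in [1] can be removed while keeping regret near $\sqrt T$. For a deterministic transmitter, this raises the required memory from $(\tfrac12+o(1))\log_2T$ to $(1+o(1))\log_2T$ bits. For a randomized transmitter, the leading term does not change. The exact logarithmic factors, negatively correlated channels, and machines with small transition tables remain open.
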